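# Sharp Conditions for Mean-Field Convergence of Generalized PageRank on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The landing probabilities (LPs) of a random walk, and the generalized PageRanks (GPRs) built from them, are often analyzed by replacing a random graph with its expectation. Li, Chien and Milenkovic justified this in the $\ell_1$-norm for edge-independent graphs with minimum expected degree $d=\omega(\log n)$, provided that the seeds cover a linear number of vertices or the walk has logarithmic length. We determine how far these conditions can be relaxed when the expected graph has a spectral gap. The degree $d$ may diverge arbitrarily slowly, with no restriction on the maximum degree. Convergence at all walk lengths needs only $\omega(n/d)$ seeds. For arbitrary seeds, we find the worst-case number of steps with its exact leading constant. Each condition comes with a matching lower bound. For block models, the single-seed threshold is $\log n/\log d$, which gives the exact limiting errors of personalized and heat-kernel PageRank.

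## 1 Introduction

PageRank [2] scores the vertices of a graph by running a random walk (RW) from a set of seeds. A generalized PageRank assigns to vertex $v$ the score $\sum_k\gamma_kx_v^{(k)}$, where the landing probability $x_v^{(k)}$ is the chance that the walk is at $v$ after $k$ steps. Geometric weights give personalized PageRank (PPR), and Poisson weights give heat-kernel PageRank (HPR) [3]. Weights for seed-expansion community detection have been designed by computing LPs on the expectation of a stochastic block model (SBM) [1, 4]. It is therefore important to know when these mean-field values describe the sampled graph.

Avrachenkov et al. [5] proved $\ell_1$-convergence of PPR on SBMs with comparable degrees of order $\omega(\log^3n)$ and seeds satisfying $\|x^{(0)}\|_2=O(n^{-1/2})$. Relative $\ell_2$ and entrywise estimates for PPR appear in [6, 7]. The most general $\ell_1$ results we know are those of Li, Chien and Milenkovic [1]. They treat all edge-independent models with $\bar d_{\min}=\omega(\log n)$ and a mean-field spectral gap $c$, and obtain convergence in two situations. In the first, $\|x^{(0)}\|_2=O(n^{-1/2})$ and $\bar d_{\max}\log n=o(\bar d_{\min}^2)$. In the second, $k\ge c^{-1}\log(n\bar d_{\max}/\bar d_{\min})$. They leave sparser graphs as an open problem.

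Work on sparse graphs has taken two other directions. Local limits describe a typical PageRank coordinate at a fixed damping factor [8, 9]. Sharp mixing times are known for particular ensembles, including Erdős–Rényi graphs and configuration models [10], bounded-degree graphs with communities [11], and random digraphs [12, 13], where PageRank chains have also been treated [14]. For percolated expanders, mixing from a typical vertex takes logarithmic time [15]. These results do not compare a walk with its mean-field version for an arbitrary matrix of edge probabilities. The difficulty is that, below degree $\log n$, the sampled graph can be disconnected and contain traps, so its RW matrix need not concentrate in spectral norm.

We make three contributions. First, we prove a non-asymptotic $\ell_1$ bound that holds for every edge-independent model, for all seeds and walk lengths at once. It removes the degree conditions from the first situation above and lowers the number of seeds from $\Theta(n)$ to $\omega(n/\bar d_{\min})$. Second, for arbitrary seeds, we replace $\bar d_{\min}=\omega(\log n)$ by $\bar d_{\min}\to\infty$. We also shorten the required walk, asymptotically by a factor of at least four in every model and by an unbounded factor in SBMs with large blocks. Third, we show that none of the new conditions can be weakened in general.

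Several tools are adapted from earlier work. The union bound over sign vectors follows Guédon and Vershynin [18]. Removing atypical vertices follows Feige and Ofek [19], and passing from connected sets to an operator norm follows Bilu and Linial [20]. We count connected sets by spanning trees as in [21]. Separating traps from an expanding region is Virág's idea [22], and our resistance estimate uses the level-set method of [23, 24]. The rate function below, and the convexity argument behind it, come from the entropy inequality of Gouëzel, Mathéus and Maucourant [16]. The same rate governs mixing on Ramanujan graphs [17]. The main new step is a correlation argument, Lemma A.4, that bounds the time spent in traps for arbitrary expected degrees.

## 2 Preliminaries

**Generalized PageRank.** Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with loops allowed. Write $A$ for its adjacency matrix, $d_u=\sum_vA_{uv}$ for its degrees and $D$ for the diagonal degree matrix. The RW matrix is $W=AD^{-1}$. A walk at an isolated vertex stays there, so $W$ is column-stochastic and $WD=A$. For a seed distribution $x^{(0)}$ and nonnegative weights with $\sum_k\gamma_k=1$, put
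$$x^{(k)}=W^kx^{(0)},\qquad pr(\gamma,x^{(0)})=\sum_{k\ge0}\gamma_kx^{(k)}.$$

**Random graphs.** Each unordered pair $uv$ is an edge independently with probability $p_{uv}$. Let $\bar A=\mathbb EA$, $\bar D=\mathbb ED$ and $\bar W=\bar A\bar D^{-1}$. A bar marks any quantity computed from these matrices. We abbreviate $d=\bar d_{\min}$ and assume $d>0$. Set
$$\nu=\sum_u\bar d_u,\qquad \bar\pi_u=\bar d_u/\nu,\qquad \bar\lambda=\max\{|\bar\lambda_2|,|\bar\lambda_n|\},$$
where $1=\bar\lambda_1\ge\dots\ge\bar\lambda_n$ are the eigenvalues of $\bar W$. The errors of interest are
$$\Delta_k=\|x^{(k)}-\bar x^{(k)}\|_1,\qquad \Delta(\gamma)=\|pr(\gamma,x^{(0)})-\bar{pr}(\gamma,x^{(0)})\|_1.$$

**Flat models.** A model is *$K$-flat* if $p_{uv}\le K\bar d_u\bar d_v/\nu$ for all $u,v$. In that case $\bar Wx\le K\bar\pi$ for every distribution $x$. Erdős–Rényi and Chung–Lu models are $1$-flat. An SBM, degree-corrected or not, is $K$-flat if every block has $\bar\pi$-mass at least $1/K$.

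**Seeds.** We measure the concentration of the seeds by
$$\kappa(x)=\Big(n\sum_u\frac{x_u^2}{\bar d_u}\Big)^{1/2}\le\sqrt{\frac nd}\,\|x\|_2,\qquad N=\max_u\frac{x^{(0)}_u}{\bar\pi_u}\le\frac{n\bar d_{\max}}{d}.$$
The matrix $\bar W$ is self-adjoint for the inner product that defines $\kappa$. Hence, if $0\le y\le M\bar\pi$ and $\|y\|_1\le1$, the Cauchy–Schwarz inequality gives
$$\kappa(y)\le\sqrt{M/d},\qquad \big\|\bar W^jy-\|y\|_1\bar\pi\big\|_1\le\bar\lambda^j\sqrt M.\tag{1}$$

**The rate function.** Let $h(\lambda)=2\sqrt{1-\lambda^2}\,\operatorname{arcosh}(1/\lambda)$, with $h(0)=\infty$. This function is decreasing, and
$$\max\{2\log(1/\lambda),\,4(1-\lambda)\}\le h(\lambda)\le2\log(2/\lambda).\tag{2}$$
The upper bound is immediate, and the lower bound is in [16].

## 3 Sharp Mean-field Convergence of LPs and GPRs

We first record three obstructions to convergence. All proofs are in the Supplement.

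**Lemma 3.1.**

1) Let $p_{uv}=d/n\le1/2$ for all $u,v$, and let $x^{(0)}$ be uniform on at most $n/2$ vertices. Then $\mathbb E\Delta_k\ge\frac12e^{-2d}$ for all $k\ge1$, and $\mathbb E\Delta_1\ge\frac12\exp(-2/\kappa(x^{(0)})^2)$.

2) For every $\lambda\in(0,1)$ there is a sequence of models with a single seed, $d=\omega(\log n)$, $\bar\lambda\to\lambda$ and $\log N\sim\log n$, such that for every $\epsilon\in(0,1)$,
$$\min\{\Delta_k:1\le k\le(1-\epsilon)\log N/h(\lambda)\}\to2\quad\text{in probability.}$$

3) For even $n$ there is an SBM with equal expected degrees $d\ge n/4$, and a seed distribution with $\|x^{(0)}\|_2=\sqrt{2/n}$, such that $\liminf_k\Delta_k\ge1$ with probability at least $1-1/n$.

A general theorem must therefore involve the degrees, the spread of the seeds and the spectral gap. Our basic bound does so without any hypothesis on the model.

**Lemma 3.2.** With probability at least $1-e^{-n}$, simultaneously for all $x\in\mathbb R^V$ and $k\ge0$,
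$$\|W^kx-\bar W^kx\|_1\le60\,\min\Big\{k,\frac1{1-\bar\lambda}\Big\}\,\kappa(x).$$

Since $x$ may depend on the graph here, the lemma can be applied to the law of the walk once that law has spread out. Determining when this happens gives the main result.

**Theorem 3.3.**

1) If $\kappa(x^{(0)})=o(1-\bar\lambda)$, then $\sup_k\Delta_k=o(1)$ with probability at least $1-e^{-n}$.

2) For all $c,\epsilon\in(0,1)$ there are $a,d_0>0$ with the following property. For every $n$, every model with $d\ge d_0$ and $\bar\lambda\le1-c$, and every fixed $x^{(0)}$, with probability at least $1-e^{-ad}$,
$$\Delta_k\le\epsilon\quad\text{for all }k\ge(1+\epsilon)\frac{\log N}{H},\qquad\text{where } H=\min\{h(\bar\lambda),\log d\}.$$

3) If the model is also $K$-flat, then 2) holds with $H=\log d$, where $a$ and $d_0$ may now depend on $K$.

To state the consequences for GPRs, write $\Gamma(t)=\sum_{1\le k<t}\gamma_k$.

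**Theorem 3.4.** Each bound below holds simultaneously for all weights $\gamma$.

1) For every model, with probability at least $1-e^{-n}$, all seed distributions satisfy
$$\Delta(\gamma)\le60\,\kappa(x^{(0)})\min\Big\{\sum_kk\gamma_k,\frac1{1-\bar\lambda}\Big\}.$$

2) In the setting of Theorem 3.3, part 2) or 3), with probability at least $1-e^{-ad}$,
$$\Delta(\gamma)\le2\,\Gamma\big((1+\epsilon)\log N/H\big)+\epsilon.$$

3) Let $\epsilon\in(0,1)$. Suppose that the model is $K$-flat, $\bar d_{\max}\le Kd$, $x^{(0)}$ is uniform on a fixed set, and $d\ge d_0(K,\epsilon)$. With probability at least $1-d^{-\epsilon/4}$,
$$\Delta(\gamma)\ge2\,\Gamma\big((1-\epsilon)\log N/\log d\big)-\epsilon.$$

**Remarks on optimality.** Lemma 3.1(1) shows that neither $d\to\infty$ nor $\kappa\to0$ can be relaxed. For uniform seeds on a set $S_0$ one has $\kappa^2\le n/(d|S_0|)$, so $\omega(n/d)$ seeds suffice under a constant gap, and this many are needed in Erdős–Rényi graphs. Lemma 3.1(2) shows that $h(\bar\lambda)$ is the best possible rate at every value in $(0,1)$. Theorem 3.4(3), with all weight on one step, shows the same for $\log d$. The failure probability also has the right form, because an Erdős–Rényi seed is isolated with probability at least $e^{-2d}$.

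**Remarks on the results of [1].** Under the hypotheses of [1, Theorem 3.4(1)], our bound is $O(d^{-1/2})$, and the condition $\bar d_{\max}\log n=o(d^2)$ is not needed. For PPR or HPR with a fixed parameter and uniform seeds on $V$, it suffices that the harmonic mean of the expected degrees diverges, even without a gap. The statement of [1, Theorem 3.3(1)] allows arbitrary $k$ and omits the gap; Lemma 3.1(3) shows that some such hypothesis is required there.

By (2), $H\ge4c$ for large $d$. This gives the factor of four over [1, Theorem 3.3(2)].

We also recover [1, Theorem 3.4(3)] for normalized weights. It assumes $\sum_{k\ge1}\gamma_kk\mu^{k-1}=O(N_0^{-1/2})$, where $N_0=n\bar d_{\max}/d$ and $\mu=\bar\lambda+C$ for a constant $C>0$. If $\mu\ge1$, this forces $\gamma_0\to1$. Otherwise $\Gamma(t)=O(\mu^{-t}N_0^{-1/2})$, and (2) gives $H\ge(2+C')\log(1/\mu)$ for some $C'>0$. Hence $\Gamma((1+\epsilon)\log N/H)\to0$ for small $\epsilon$.

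## 4 GPR-Based Seed Expansion over SBMs

Consider SBMs in which every block contains a fixed positive fraction of the vertices, $\bar d_{\max}=O(d)$, $\bar\lambda\le1-c$ and $d\to\infty$. These models are flat, and uniform seeds on $S_0$ give $N=\Theta(n/|S_0|)$. The upper and lower bounds of Theorem 3.4 then match. All limits below are in probability.

**PPR and HPR.** Take a single seed, suppose $d=n^{o(1)}$, and put $k_*=\log n/\log d$. For PPR, $\Gamma(t)=\alpha-\alpha^{\lceil t\rceil}$ when $t>0$. Thus $\Delta(\gamma)\to2\alpha$ for fixed $\alpha$, and
$$\Delta(\gamma)\to2(1-e^{-\theta})\qquad\text{if }(1-\alpha)k_*\to\theta<\infty.$$
For HPR with Poisson mean $t\to\infty$, the error tends to $2$ if $t\le(1-\epsilon)k_*$ and to $0$ if $t\ge(1+\epsilon)k_*$. The sufficient condition in [1] required $t$ of order $\log n$.

**Convergence before mixing.** In Theorem 3.3(2), as in its predecessor in [1], both walks may simply have reached stationarity. Part 3) also covers times at which the LPs still identify the communities. In the symmetric two-block model with fixed $\bar\lambda_2>0$ and seeds in one block, $\bar x_u^{(k)}=(1\pm\bar\lambda_2^k)/n$ for $k\ge1$. Comparing $x_u^{(k)}$ with $1/n$ therefore misclassifies a fraction at most $\Delta_k/\bar\lambda_2^k$ of the vertices. For fixed $k$, this fraction vanishes whenever $|S_0|\ge nd^{-(1-\epsilon)k}$.

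## 5 Discussion and Open Problems

Three questions remain.

(1) The threshold in Theorem 3.3(2) is optimal over the class of models, but an individual model may converge earlier. A model-by-model formula would have to use more than $\bar\lambda$, $d$ and $N$.

(2) Lemma 3.2 permits a vanishing gap, whereas our results for concentrated seeds do not.

(3) We have treated the $\ell_1$ theory. We have not extended the $\ell_2$ estimates of [1], including those for degree-normalized LPs, to sparse graphs.

## References

[1] P. Li, E. Chien, O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. NeurIPS, 2019. arXiv:1905.10881.

[2] L. Page, S. Brin, R. Motwani, T. Winograd. The PageRank citation ranking: bringing order to the web. Stanford InfoLab, 1999.

[3] F. Chung. The heat kernel as the pagerank of a graph. *PNAS*, 2007.

[4] I. Kloumann, J. Ugander, J. Kleinberg. Block models and personalized PageRank. *PNAS*, 2017.

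[5] K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova, A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057.

[6] K. Avrachenkov, A. Kadavankandy, N. Litvak. Mean field analysis of personalized PageRank with implications for local graph clustering. *J. Stat. Phys.*, 2018.

[7] F. Chen, Y. Zhang, K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. *J. R. Stat. Soc. B*, 2020.

[8] A. Garavaglia, R. van der Hofstad, N. Litvak. Local weak convergence for PageRank. arXiv:1803.06146.

[9] S. Banerjee, P. Deka, M. Olvera-Cravioto. PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699.

[10] N. Berestycki, E. Lubetzky, Y. Peres, A. Sly. Random walks on the random graph. arXiv:1504.01999.

[11] J. Hermon, A. Šarković, P. Sousi. Cutoff for random walk on random graphs with a community structure. arXiv:2212.04469.

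[12] C. Bordenave, P. Caputo, J. Salez. Random walk on sparse random digraphs. arXiv:1508.06600.

[13] A. Bianchi, G. Passuello. Mixing cutoff for simple random walks on the Chung–Lu digraph. arXiv:2402.15356.

[14] P. Caputo, M. Quattropani. Mixing time of PageRank surfers on sparse random digraphs. *Random Struct. Algorithms*, 2021.

[15] A. Espuny Díaz, P. Morris, G. Perarnau, O. Serra. Speeding up random walk mixing by starting from a uniform vertex. *Electron. J. Probab.*, 2024.

[16] S. Gouëzel, F. Mathéus, F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.

[17] E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

[18] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.

[19] U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms*, 2005.

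[20] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[21] N. Fountoulakis, B. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Struct. Algorithms*, 2008.

[22] B. Virág. Anchored expansion and random walk. *Geom. Funct. Anal.*, 2000.

[23] I. Benjamini, G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica*, 2005.

[24] R. Lyons, B. Morris, O. Schramm. Ends in uniform spanning forests. *Electron. J. Probab.*, 2008.

[25] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

# Supplement

## A Proofs for Section 3

For $S,T\subseteq V$, write $e(S,T)=1_S^\top A1_T$, $\bar e(S,T)=\mathbb Ee(S,T)$, $\operatorname{vol}S=\sum_{u\in S}\bar d_u$ and $x(S)=\sum_{u\in S}x_u$. Put $\|f\|_D^2=f^\top Df$, and define $\|f\|_{\bar D}$ in the same way. The measure $\pi_u=d_u/\nu$ satisfies $W\pi=\pi$, although its total mass need not be one.

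### A.1 Proof of Lemma 3.1

1) The vector $\bar x^{(k)}$ is uniform for $k\ge1$. A vertex outside the seed set $S_0$ is isolated with probability $(1-d/n)^n\ge e^{-2d}$, and then it contributes $1/n$ to $\Delta_k$. It has no neighbor in $S_0$ with probability at least $e^{-2d|S_0|/n}=e^{-2/\kappa^2}$, and then it contributes $1/n$ to $\Delta_1$.

2) Choose $q>1$ with $\lambda=2\sqrt q/(1+q)$, so that $h(\lambda)=\frac{q-1}{q+1}\log q$. Let $L\to\infty$ and $b=L^4$. Take $b$ paths, called legs, with levels $0,\dots,L$, and identify their level-$L$ nodes. Give each edge between levels $i$ and $i+1$ weight $b^2q^{i+1}$. Add a loop of weight $b^2$ at each level-$0$ node and a loop of weight $b^3q^{L+1}$ at the common node. The level of the walk on this network moves up with probability $q/(1+q)$ and down otherwise, with moves outside $\{0,\dots,L\}$ suppressed.

The increments of a nonconstant eigenfunction that depends only on the level form an eigenvector of an $L\times L$ tridiagonal matrix. After symmetrization, this matrix has zero diagonal and off-diagonal entries $\lambda/2$. Its spectral radius is at most $\lambda$ and tends to $\lambda$. The orthogonal complement consists of functions that sum to zero on each level, and these vanish at the common node. On each leg, the symmetrized operator acting on them has off-diagonal entries $\lambda/2$ and one corner entry $1/(1+q)\le\lambda/2$. Its norm is also at most $\lambda$.

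Replace each node $z$, of total weight $w_z\ge b^2$, by a block of $m_z=\lceil w_z/b\rceil$ vertices. Join vertices in blocks $z,z'$ with probability $w_{zz'}/(m_zm_{z'})\le1$. This preserves the nonzero spectrum and gives expected degrees $(1-o(1))b$.

Now add a seed $v$, joined with probability $b^{-1/2}$ to one chosen vertex in each level-$0$ block. The matrix $\bar D^{-1/2}\bar A\bar D^{-1/2}$, first padded with a zero row and column, changes by $o(1)$ in norm. Hence $\bar\lambda\to\lambda$. Also $d=L^2$ and $\log N\sim\log n\sim L\log q$.

By Chernoff's bound and a union bound, with probability $1-o(1)$ we have $1\le d_v\le2\sqrt b$, and every block vertex below level $L$ sends a fraction $q/(1+q)+o(1)$ of its edges upward. Assign level $0$ to $v$. Until it reaches $L$, the level of either walk is dominated by a reflected walk with drift $\frac{q-1}{q+1}+o(1)$. So with probability $1-o(1)$, neither walk reaches level $L$ within $(1-\epsilon)\log N/h(\lambda)$ steps.

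During this time the walk on $G$ is confined to $v$ and the at most $2\sqrt b$ legs adjacent to it. With probability $1-o(1)$, the mean-field walk enters one of the other legs at its first step. It returns to $v$ during this time with probability $O(Lb^{-3/2})$. Thus $\Delta_k\to2$ uniformly over the stated range.

3) Take two blocks of size $n/2$, with probability $1/2$ inside blocks and $n^{-3}$ between them, and seed uniformly on one block. With probability at least $1-1/n$ there is no crossing edge. However, $\bar x^{(k)}$ tends to the uniform distribution on $V$. ∎

### A.2 Proof of Lemma 3.2

**Lemma A.1.** There is an event $\mathcal A$ of probability at least $1-e^{-n}$ on which every $f\in\mathbb R^V$ satisfies
$$\max\{\|(A-\bar A)f\|_1,\ \|(D-\bar D)f\|_1\}\le18\max\{\sqrt n\|f\|_{\bar D},\ n\|f\|_\infty\}.$$

*Proof.* The unit ball of the norm $\max\{\|f\|_{\bar D}/\sqrt n,\|f\|_\infty\}$ has a $\frac12$-net, in that norm, of size at most $5^n$. Fix $f$ in the net and $\sigma\in\{\pm1\}^V$. Both $\sigma^\top(A-\bar A)f$ and $\sigma^\top(D-\bar D)f$ have the form $\sum_ea_e(A_e-p_e)$, summed over unordered pairs, with
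$$|a_e|\le2,\qquad \sum_ep_ea_e^2\le2\|f\|_{\bar D}^2\le2n.$$
By Bernstein's inequality, each exceeds $9n$ with probability at most $e^{-81n/16}$. There are at most $2\cdot10^n$ such sums, and $2\cdot10^ne^{-81n/16}\le e^{-n}$. Passing from the net to the ball costs a factor of two. ∎

We record two consequences on $\mathcal A$:
$$\|\pi-\bar\pi\|_1\le18\sqrt{n/\nu}\quad\text{if }\nu\ge n,\qquad\quad\sum_u(\pi_u-2\bar\pi_u)_+\le81/d.\tag{3}$$
The first follows with $f=1_V$. For the second, take $f=1_S$ with $S=\{u:d_u>2\bar d_u\}$, which gives
$$\sum_{u\in S}(d_u-2\bar d_u)\le18\max\{\sqrt{n\operatorname{vol}S},n\}-\operatorname{vol}S\le81n.$$

We now prove Lemma 3.2 on $\mathcal A$. Given $y\ne0$, let $f=\bar D^{-1}y$, so that $\kappa(y)=\sqrt n\|f\|_{\bar D}$. Write $f=f'+f''$, where $f'$ keeps the coordinates of absolute value at most $\kappa(y)/n$. Then
$$\|\bar Df''\|_1\le n\|f\|_{\bar D}^2/\kappa(y)=\kappa(y),\qquad (W-\bar W)\bar Df'=W(\bar D-D)f'+(A-\bar A)f'.$$
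Both RW matrices contract the $\ell_1$-norm, so $\|(W-\bar W)y\|_1\le38\kappa(y)$. Telescoping gives
$$\|W^ky-\bar W^ky\|_1=\Big\|\sum_{j<k}W^{k-1-j}(W-\bar W)\bar W^jy\Big\|_1\le38\sum_{j<k}\kappa(\bar W^jy).\tag{4}$$
Since $\bar W$ contracts $\kappa$, this proves the bound with factor $k$.

For the other bound, write $x=m\bar\pi+y$ with $\sum_uy_u=0$. Then $\kappa(x)^2=m^2\kappa(\bar\pi)^2+\kappa(y)^2$ and $\kappa(\bar W^jy)\le\bar\lambda^j\kappa(y)$. Moreover $\kappa(\bar\pi)=\sqrt{n/\nu}$ and
$$\|W^k\bar\pi-\bar\pi\|_1\le36\kappa(\bar\pi).$$
This is trivial if $\nu<n$. Otherwise it follows from (3), because $W\pi=\pi$ bounds the left side by $2\|\pi-\bar\pi\|_1$. By (4), the total error is at most
$$36|m|\kappa(\bar\pi)+\frac{38\kappa(y)}{1-\bar\lambda}\le\frac{60\kappa(x)}{1-\bar\lambda}.\qquad∎$$

### A.3 Proof of Theorem 3.3

Part 1) follows from Lemma 3.2. We prove parts 2) and 3) together. Put $\lambda_*=\bar\lambda$ and $K=1$ in part 2), and $\lambda_*=0$ in part 3). In both cases $H=\min\{h(\lambda_*),\log d\}$, and all $f,g\ge0$ satisfy
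$$f^\top\bar Ag\le\lambda_*\|f\|_{\bar D}\|g\|_{\bar D}+K\|\bar Df\|_1\|\bar Dg\|_1/\nu.\tag{5}$$

Throughout, $\bar\lambda\le1-c$ and $d$ exceeds a sufficiently large constant. This constant and the constant $a>0$, which may decrease from line to line, depend only on the fixed parameters. In particular, on $\mathcal A$ we have $\|\pi-\bar\pi\|_1\le18/\sqrt d\le1/4$. Also $\mathbb P(\mathcal A^c)\le e^{-d}$, since $d\le n$.

The plan is to find a bad set outside which the walk contracts, and to show that the walk spends little time in it.

Fix $\zeta\in(0,1/4]$, and set $\eta=d^{\zeta-1}$ and $\phi=c/8$. Call a nonempty set $I$ a *defect* if $G[I]$ is connected and at least one of the following holds:

- **(D1)** $I=\{u\}$ and $d_u<(1-\zeta)\bar d_u$.
- **(D2)** $I=S\cup T$ for some sets with $e(S,T)>(1+\zeta)\bar e(S,T)+\eta\operatorname{vol}I+\sqrt{\eta\operatorname{vol}S\operatorname{vol}T}$.
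- **(D3)** $\operatorname{vol}I\le\nu/2$ and $e(I,I^c)\le\phi\,e(I,I)$.

Let $B$ be the union of all defects, and let $U=V\setminus B$.

**Lemma A.2.** Every vertex $u$ satisfies $\sum_{I\ni u}|I|^2\,\mathbb P(I\text{ is a defect})\le e^{-ad}$.

*Proof.* If $Y=\sum_ea_eA_e$ with $0\le a_e\le2$, and $0<\theta\le1$, then
$$\mathbb P\big(Y\ge(1+\theta)\mathbb EY+t\big)\le e^{-\theta t/2}.\tag{6}$$
Indeed, $e^z\le1+z+z^2$ on $[0,1]$ gives $\mathbb Ee^{\theta Y/2}\le\exp(\theta(1+\theta)\mathbb EY/2)$.

Fix $I$ and a spanning tree $\mathcal T$ on $I$, and condition on $\mathcal T\subseteq G$. This amounts to adding the edges of $\mathcal T$. It raises any $e(S,T)$ by at most $2|I|$ and does not change $e(I,I^c)$. We bound the three conditional probabilities.

For (D1), Chernoff's bound gives $\exp(-\zeta^2\operatorname{vol}I/2)$.

For (D2), note that $e(S,T)\le|S||T|\le\operatorname{vol}S\operatorname{vol}T/d^2$. So (D2) forces $\sqrt{\eta\operatorname{vol}S\operatorname{vol}T}\ge\eta d^2\ge d$. By (6) and a union bound over $(S,T)$, the probability is at most
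$$3^{|I|}\exp\Big(-\frac\zeta2\big(\eta\operatorname{vol}I+d-2|I|\big)\Big).$$

For (D3), the spectral gap gives $\bar e(I,I^c)\ge c\operatorname{vol}I/2$. The condition requires $e(I,I^c)\le c\operatorname{vol}I/4$ or $e(I,I)\ge2\operatorname{vol}I$. By Chernoff's bound and (6) with $\theta=1/2$, the probability is at most
$$e^{-c\operatorname{vol}I/16}+e^{-\operatorname{vol}I/8+|I|/2}.$$

Put $b=\zeta\eta/4$. As $d\to\infty$ we have $b\to0$ and $bd=\zeta d^\zeta/4\to\infty$. Since $\operatorname{vol}I\ge d|I|$, the three estimates give
$$|I|^2\,\mathbb P(I\text{ is a defect}\mid\mathcal T\subseteq G)\le e^{-ad-b\operatorname{vol}I}.$$

Every defect has a spanning tree in $G$, so it remains to sum over trees. Let $F_u^{(j)}$ be the sum of $\prod_{e\in\mathcal T}p_e\prod_{w\in\mathcal T}e^{-b\bar d_w}$ over trees rooted at $u$ of depth at most $j$. We claim $F_u^{(j)}\le b/2$ for all $u,j$. This holds for $j=0$, and by induction
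$$F_u^{(j+1)}\le e^{-b\bar d_u}\prod_w\big(1+p_{uw}F_w^{(j)}\big)\le e^{-b\bar d_u/2}\le e^{-\zeta d^\zeta/8}\le b/2.$$
Hence the sum over all trees containing $u$ is at most one. ∎

Let $P=W^\top$, and let $Q$ be $P$ with the rows and columns outside $U$ set to zero. Write $|\cdot|_p$ for the norm of $L^p(\pi)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. Both operators are self-adjoint and contract every $L^p(\pi)$. One step of the walk maps a density $g$ with respect to $\pi$ to $Pg$.

**Lemma A.3.** Let $\rho=\frac{1+\zeta}{1-\zeta}\lambda_*+d^{\zeta-1/2}$. All $f,g\ge0$ satisfy
$$\langle f,Qg\rangle\le\rho|f|_2|g|_2+3K|f|_1|g|_1.\tag{7}$$

*Proof.* For $S,T\subseteq U$, no component of $G[S\cup T]$ is a defect. Summing over components and using Cauchy–Schwarz gives
$$e(S,T)-(1+\zeta)\bar e(S,T)\le\eta(\operatorname{vol}S+\operatorname{vol}T)+\sqrt{\eta\operatorname{vol}S\operatorname{vol}T}.\tag{8}$$
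We may assume that $f,g$ are supported on $U$ and that $\|f\|_D=\|g\|_D=1$. With $S_s=\{f>s\}$ and $T_t=\{g>t\}$,
$$f^\top Ag-(1+\zeta)f^\top\bar Ag=\int_0^\infty\!\!\int_0^\infty\big[e(S_s,T_t)-(1+\zeta)\bar e(S_s,T_t)\big]\,ds\,dt.$$
On the region $t\le\sqrt\eta\,s$, bound the integrand by $e(S_s,V)$. This region contributes at most $\sqrt\eta/2$, and so does the region $s\le\sqrt\eta\,t$. Elsewhere use (8) and
$$2\sqrt{\operatorname{vol}S_s\operatorname{vol}T_t}\le\frac st\operatorname{vol}S_s+\frac ts\operatorname{vol}T_t.$$
That region contributes at most $\sqrt\eta\,\big(\frac12+\frac14\log\frac1\eta\big)\big(\|f\|_{\bar D}^2+\|g\|_{\bar D}^2\big)$.

On $U$ we have $\bar d_u\le d_u/(1-\zeta)$. The whole integral is therefore at most $\sqrt\eta\,(3+\log\frac1\eta)\le d^{\zeta-1/2}$. Now apply (5), the same degree comparison, and $(1+\zeta)/(1-\zeta)^2\le3$. ∎

**Lemma A.4.** Fix $\delta>0$. For every fixed $x^{(0)}$ and integer $k\ge1$, with probability at least $1-e^{-ad}$,
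$$x^{(0)}(B)\le\delta\qquad\text{and}\qquad\sum_{t=0}^kx^{(t)}(B)\le\delta k.$$
The constants do not depend on $k$ or $x^{(0)}$.

*Proof.* **Few defects are hit.** Let $q_I$ be the probability, given $G$, that the walk visits $I$ by time $k$, and write $q_u=q_{\{u\}}$. Divide the vertex pairs into those inside $I$, those outside $I$, and those crossing its boundary.

The quantity $1-q_I$ is the total probability of the trajectories that avoid $I$. It does not depend on the inside pairs. Adding a crossing edge can only lower the probability of each such trajectory, so $q_I$ is increasing in the crossing pairs. The event that $I$ is a defect does not depend on the outside pairs, and it is decreasing in the crossing pairs.

Harris's inequality [25] states that an increasing and a decreasing function of independent variables are nonpositively correlated. Apply it to the crossing pairs, and then average over the independent inside and outside pairs. This gives
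$$\mathbb E\big[q_I\,1_{\{I\text{ is a defect}\}}\big]\le\mathbb Eq_I\cdot\mathbb P(I\text{ is a defect}).$$
Since $q_I\le\sum_{u\in I}q_u$ and $\sum_uq_u\le k+1$, Lemma A.2 yields
$$\mathbb ER\le(k+1)e^{-ad},\qquad\text{where }R=\sum_{I\text{ defect}}|I|^2q_I.\tag{9}$$

**Visits are short.** Work on $\mathcal A$. Let $u$ lie in a component of volume greater than $\nu/2$, and let $n_u$ be the number of (D3) defects containing $u$. We claim that
$$\sum_{t=0}^kP^t(u,u)\le16k\pi_u+8d_un_u+80/\phi^2.\tag{10}$$
Put $\alpha=1-1/(2k)$. On the component of $u$, define $g(w)=d_w^{-1}\sum_{t\ge0}\alpha^tP^t(u,w)$. Then
$$(D-\alpha A)g=1_u,\qquad \sum_wd_wg(w)=2k.$$
As $\alpha^k\ge1/2$, the left side of (10) is at most $2d_ug(u)$.

Every $w\ne u$ in the component has a neighbor with a larger value of $g$. So for $8k/\nu<t\le g(u)$, the set $S=\{g\ge t\}$ is connected and contains $u$. It satisfies $\pi(S)<1/4$, hence $\operatorname{vol}S\le\nu/2$, and so it has $b\ge1$ boundary edges. Summing the equation for $g$ over $S$ shows that the drops of $g$ along these edges total at most $1/\alpha\le2$. Thus at least $b/2$ of the drops are at most $4/b$.

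Start from $t_0=g(u)$. While $t_i>8k/\nu$, set
$$S_i=\{g\ge t_i\},\qquad b_i=e(S_i,S_i^c),\qquad t_{i+1}=t_i-4/b_i.$$
Consecutive sets satisfy $e(S_{i+1},V)\ge e(S_i,V)+b_i/2$, so they are distinct. At most $n_u$ of them satisfy (D3), and each of these lowers $t_i$ by at most $4$. For every other index, $b_i\ge\frac\phi2e(S_i,V)$, so $e(S_i,V)$ grows by a factor of at least $1+\phi/4$. Since $e(S_0,V)\ge d_u$,
$$g(u)\le\frac{8k}\nu+4n_u+\frac8{\phi d_u}\sum_{j\ge0}(1+\phi/4)^{-j}\le\frac{8k}\nu+4n_u+\frac{40}{\phi^2d_u}.$$
This proves (10).

**Combining the estimates.** Components of volume at most $\nu/2$ are defects, and their total mass is at most $x^{(0)}(B)$ at every time. For any other $u\in B$, the strong Markov property bounds $\sum_{t\le k}x_u^{(t)}$ by $q_u$ times the right side of (10).

We have $\sum_{u\in B}q_u\le R$. A (D3) defect has $e(I,V)\le2|I|^2$, so also $\sum_uq_ud_un_u\le2R$. Therefore
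$$\sum_{t=0}^kx^{(t)}(B)\le(k+1)x^{(0)}(B)+16k\Big(\bar\pi(B)+\frac{18}{\sqrt d}\Big)+\Big(16+\frac{80}{\phi^2}\Big)R.$$
By Lemma A.2 and (9), each of $x^{(0)}(B)$, $\bar\pi(B)$ and $R/(k+1)$ has expectation at most $e^{-ad}$. Markov's inequality completes the proof. ∎

An $L^2$ argument would give only the rate $2\log(1/\bar\lambda)$. To reach $h(\bar\lambda)$, we use the following $L^p$ version of the argument in [16].

**Lemma A.5.** Assume (7) and $\pi(V)\le2$. Let $\rho<r<1$, $0<s<1/2$ and $p=1/(1-s)$. Put
$$\psi=\psi_r(s)=r\cosh\big((1-2s)\operatorname{arcosh}(1/r)\big).$$
For every $g\ge0$ and integer $L\ge1$,
$$|Q^Lg|_p\le3(L+1)\psi^L|g|_p+\frac{6K(L+1)}{r-\rho}|g|_1.$$

*Proof.* First let $F\ge0$ have support of $\pi$-mass at most $(r-\rho)/(3K)$. We show that
$$\langle F^{p-1},QF\rangle\le\psi|F|_p^p.\tag{11}$$
Normalize $|F|_p=1$. For $u,v$ in the support, put
$$w_{uv}=\pi_uQ_{uv}(F_uF_v)^{p/2},\qquad y_{uv}=\tfrac p2\log(F_u/F_v).$$
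Applying (7) and Cauchy–Schwarz to $F^{p/2}$ gives $\sum w_{uv}\le r$. Since $Q1\le1$, we also have $\sum w_{uv}\cosh y_{uv}\le1$. By symmetry, the left side of (11) equals $\sum w_{uv}\cosh(\sigma y_{uv})$, where $\sigma=1-2s$.

As a function of $\cosh y$, the quantity $\cosh(\sigma y)$ has derivative $\sigma\sinh(\sigma y)/\sinh y$. This derivative lies in $[0,1]$. It decreases in $y>0$, because $y\coth y$ increases. The tangent at $\cosh y=1/r$ therefore gives $\cosh(\sigma y)\le a_0+a_1\cosh y$, with $0\le a_1\le1$ and $a_0\ge1-a_1\ge0$. So the sum is at most $a_0r+a_1=\psi$, proving (11).

Now put
$$\tau=\frac{3K(L+1)|g|_1}{r-\rho},\qquad f_t=(Q^tg-\tau)_+,\qquad z=\frac{L}{(L+1)\psi},\qquad F=\sum_{t=0}^Lz^tf_t.$$
By Markov's inequality, $F$ satisfies the support condition. Since $f_{t+1}\le Qf_t$, we have $F\le g+zQF$. Pairing with $F^{p-1}$ and using (11) and Hölder's inequality gives $|F|_p\le(L+1)|g|_p$. Hence
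$$|f_L|_p\le z^{-L}|F|_p\le3(L+1)\psi^L|g|_p.$$
Finally, $|Q^Lg|_p\le|f_L|_p+2\tau$. ∎

The last auxiliary lemma handles boundedly many steps in flat models.

**Lemma A.6.** Fix an integer $t\ge0$ and $\epsilon>0$. In a $K$-flat model, $\|\bar W(x^{(t)}-\bar x^{(t)})\|_1\le\epsilon/2$ with probability at least $1-e^{-ad}$.

*Proof.* Assume $t\ge1$, and put $\delta=\epsilon/(4Kt)$ and $\bar P=\bar W^\top$. For a fixed $f:V\to[0,1]$, let $f_i=\bar P^if$. Call $w$ irregular if $|(P-\bar P)f_i(w)|>\delta$ for some $i<t$. Let $R_f$ be the probability, given $G$, of visiting an irregular vertex before time $t$. Telescoping gives
$$|f^\top(x^{(t)}-\bar x^{(t)})|=\Big|\sum_{i<t}(x^{(i)})^\top(P-\bar P)f_{t-1-i}\Big|\le t\delta+tR_f.$$

Generate the graph along with the walk, revealing the pairs at a vertex when it is first visited. On first arrival at $w$ before time $t$, at most $t$ of its pairs have been revealed. By Bernstein's inequality, with conditional probability at least $1-e^{-ad}$,
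$$|(A-\bar A)g(w)|\le\delta\bar d_w/2\quad\text{for all }g\in\{1_V,f_0,\dots,f_{t-1}\}.$$
In that event $w$ is not irregular. Hence $\mathbb ER_f\le te^{-ad}$.

Apply this to $f^u(w)=\bar W_{uw}/(K\bar\pi_u)\in[0,1]$, for each $u$. We obtain
$$\|\bar W(x^{(t)}-\bar x^{(t)})\|_1\le\epsilon/4+Kt\sum_u\bar\pi_uR_{f^u},$$
and Markov's inequality finishes the proof. ∎

We can now prove parts 2) and 3). If $N\le\sqrt d$, they follow from (1) and Lemma 3.2. So assume $N>\sqrt d$ and put $k_*=\log N/H$, which is then at least $1/2$. Work on $\mathcal A$. Set
$$J=\lceil20/\epsilon\rceil,\qquad\epsilon_1=\epsilon/64,\qquad\epsilon_2=(c\epsilon/1000)^2.$$
Choose a constant $H_0\ge8J$ with $144K^2e^{-2H_0/J}\le\epsilon_1\epsilon_2$, and take $d>e^{H_0}$.

**Step 1: contraction over one block.** We choose $\zeta$, $s\in(0,1/2]$, $L$ and $K'$ so that, with $p=1/(1-s)$,
$$|Q^Lg|_p\le e^{-\beta}|g|_p+K'|g|_1\quad\text{for }g\ge0,\qquad\text{where }\beta=(1-1/J)sLH\ge J.\tag{12}$$
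In each of the two cases below, these four parameters depend only on $c,\epsilon,K$.

*Case (a): $H\ge H_0$.* Take $\zeta=1/(4J)$, $s=1/2$, $L=1$ and $K'=5K$. By (2), $\lambda_*\le2e^{-H/2}$. Thus $\rho\le5e^{-(1-2\zeta)H/2}\le e^{-\beta}$, and (12) follows from (7) with $f=Qg$.

*Case (b): $H<H_0$.* This occurs only in part 2). Here $H=h(\bar\lambda)$, so $\bar\lambda$ lies in a fixed compact subinterval of $(0,1)$. Make the following choices, each uniformly over that interval.

- Choose $\xi\in(0,c/4)$ so that $r=\bar\lambda+2\xi$ satisfies $h(r)\ge(1-\frac1{3J})H$.
- Choose $s<1/2$ so that $-\log\psi_r(s)\ge(1-\frac1{3J})sh(r)$. This is possible because $\psi_r(0)=1$ and $\psi_r'(0)=-h(r)$.
- Choose $L$ so that $3(L+1)\le e^{sLH/(3J)}$ and $\beta\ge J$.
- Choose $\zeta$ so that $\rho\le\bar\lambda+\xi$ for large $d$.

Lemma A.5 now gives (12) with $K'=6K(L+1)/\xi$.

**Step 2: contraction along the walk.** Let $(X_t)$ be the walk, with law $\mathbf P$ given $G$. Call block $j\ge1$ good if $X_t\in U$ for all $(j-1)L\le t\le jL$, and bad otherwise. Define a counter by $Z_0=0$ and
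$$Z_j=\begin{cases}(Z_{j-1}-1)_+&\text{if block }j\text{ is good},\\ Z_{j-1}+J&\text{if block }j\text{ is bad}.\end{cases}$$
Let $g_{j,i}$ be the density of $\mathbf P(X_0\in U,\ Z_j=i,\ X_{jL}=\cdot)$ with respect to $\pi$. Put $\omega=e^{-\beta/J}$ and $\Phi_j=\sum_i\omega^i|g_{j,i}|_p$.

A good block acts on densities by $Q^L$. A bad block acts by $P^L-Q^L$, which lies entrywise between $0$ and $P^L$ and so contracts $L^p(\pi)$. By (12),
$$\Phi_j\le(e^{-\beta}/\omega+\omega^J)\Phi_{j-1}+K'\le e^{-\beta'}\Phi_{j-1}+K',\qquad\text{where }\beta'=(1-2/J)\beta\ge1.$$
Since $g_{0,0}\le2N$ and $|g_{0,0}|_1\le1$, we have $\Phi_0\le2N^s$. Therefore
$$\Phi_j\le2N^se^{-\beta'j}+2K'.\tag{13}$$

Apply Lemma A.4 with horizon $\lceil2k_*\rceil\le4k_*$ and $\delta=\epsilon\epsilon_1/(32(J+1)L)$, and work on the resulting event. Let
$$m_1=\lceil(1+\epsilon/4)k_*/L\rceil-1,\qquad m_2=\lceil(1+\epsilon/2)k_*/L\rceil-1.$$
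Each visit to $B$ spoils at most two blocks. The number of $j\le m_2$ with $Z_j>0$ is at most $J+1$ times the number of bad blocks up to $m_2$. Hence
$$\sum_{j\le m_2}\mathbf P(Z_j>0)\le8(J+1)\delta k_*.$$
The interval $[m_1,m_2]$ contains at least $\epsilon k_*/(4L)$ integers, so one of them satisfies $\mathbf P(Z_j>0)\le\epsilon_1$. Fix this $j$ and put $t=jL$. Then $t<(1+\epsilon/2)k_*$, and
$$\beta'(j+1)\ge(1-3/J)(1+\epsilon/4)\,s\log N\ge s\log N.$$
By (13), $|g_{j,0}|_p\le\Phi:=2e^{\beta'}+2K'$.

**Step 3: the law at time $t$ is spread out.** Let $M=(\Phi^p/\epsilon_1)^{1/(p-1)}$, so that $|(g_{j,0}-M)_+|_1\le\epsilon_1$. In case (a), $\Phi\le12Ke^{\beta'}$, and the choice of $H_0$ gives $Me^{-H}\le\epsilon_2$. In case (b), $M$ is bounded by a constant. In both cases $M/d\le\epsilon_2$ for large $d$.

Put $y_u=\min\{x_u^{(t)},2M\bar\pi_u\}$. By (3),
$$\|x^{(t)}-y\|_1\le x^{(0)}(B)+\mathbf P(Z_j>0)+\epsilon_1+81M/d\le\epsilon/16.\tag{14}$$
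The vector $y$ depends on $G$, but Lemma 3.2 holds for all vectors on $\mathcal A$. Together with (1), it gives
$$\|W^iy-\bar W^iy\|_1\le60c^{-1}\sqrt{2\epsilon_2}\le\epsilon/8\qquad\text{for all }i\ge0.\tag{15}$$

**Step 4: comparison with the mean field.** Let $k\ge(1+\epsilon)k_*$. Then $k-t\ge\max\{1,\epsilon k_*/2\}$.

For part 2), combine (1), (14) and (15) to get
$$\|x^{(k)}-\bar\pi\|_1\le\epsilon/4+\bar\lambda^{k-t}\sqrt{2M}.$$
In case (a), the last term is at most $2e^{-H/2}\sqrt{2M}\le2\sqrt{2\epsilon_2}\le\epsilon/4$. In case (b), $M$ is bounded and $k_*\ge\log d/(2H_0)$, so it is at most $\epsilon/4$ for large $d$. Thus $\|x^{(k)}-\bar\pi\|_1\le\epsilon/2$.

The same steps apply to the mean-field walk, with $\pi=\bar\pi$, $B=\emptyset$ and $P=Q=\bar W^\top$. For that walk, (7) follows from (5), while (3), (15) and the conclusion of Lemma A.4 are trivial. Hence $\|\bar x^{(k)}-\bar\pi\|_1\le\epsilon/2$, and $\Delta_k\le\epsilon$.

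For part 3), (14) and (15) give
$$\Delta_k\le\epsilon/4+\|\bar W^{k-t}(x^{(t)}-\bar x^{(t)})\|_1.$$
By flatness and (1), the last term is at most $2\sqrt K(1-c)^{k-t-1}$. This is at most $\epsilon/2$ once $k_*$ exceeds a constant $k_1(c,\epsilon,K)$. Otherwise $t\le2k_1$, and we apply Lemma A.6 to every integer in $[0,2k_1]$. Since $k-t\ge1$ and $\bar W$ contracts $\ell_1$, the term is again at most $\epsilon/2$.

We have used a bounded number of events, none depending on $k$, each failing with probability at most $e^{-ad}$. Decreasing $a$ completes the proof. ∎

### A.4 Proof of Theorem 3.4

We have $\Delta(\gamma)\le\sum_k\gamma_k\Delta_k$, with $\Delta_0=0$ and $\Delta_k\le2$. Part 1) therefore follows from Lemma 3.2, and part 2) from Theorem 3.3.

For part 3), let $S_0$ be the seed set, so that $N\le Kn/|S_0|$. Let $m$ be the largest integer strictly below $(1-\epsilon)\log N/\log d$. If $m\le0$, there is nothing to prove. Otherwise $N\ge d$, and $(Kd)^m\le N^{1-\epsilon/2}$ for large $d$.

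Let $Z$ be the set of vertices within distance $m$ of $S_0$ in $G$. Counting self-avoiding paths gives
$$\mathbb E|Z|\le|S_0|\sum_{i\le m}(Kd)^i\le2KnN^{-\epsilon/2}.$$
By Markov's inequality, $2K^2|Z|/n\le\epsilon$ with probability at least $1-d^{-\epsilon/4}$, for large $d$.

For $k\le m$ we have $x^{(k)}(Z)=1$. For $k\ge1$, flatness gives $\bar x^{(k)}(Z)\le K\bar\pi(Z)\le K^2|Z|/n$. Both GPRs are probability vectors, so
$$\Delta(\gamma)\ge2\sum_k\gamma_k\big(x^{(k)}(Z)-\bar x^{(k)}(Z)\big)\ge2\sum_{k=1}^m\gamma_k-\epsilon.\qquad∎$$
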